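# The Exact Worst-Case Rate of Multiobjective Acceleration with a Normalized Gradient Correction Is $\ln^{2/3}k/k^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained smooth convex multiobjective problems with bounded level sets, we determine the worst-case rate of the multiobjective fast inertial search direction correction method (MFISC). Yin [arXiv:2507.20183] introduced this method and bounded its merit function by $O(\ln^2k/k^2)$. We run it without restart, with parameter $\alpha>3$ and a fixed stepsize $s\le 1/L$, and take the worst case over all dimensions and all numbers of objectives. A Lyapunov analysis with changing comparison points gives the rate $O(\ln^{2/3}k/k^2)$. For every large $N$, we then construct a problem with $O(\ln^{8/3}N)$ variables and objectives on which this rate is attained at iteration $N$, up to a factor depending only on $\alpha$. The logarithm therefore cannot be removed from a bound that is uniform in the size of the problem, and its optimal exponent is $2/3$.

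## 1 Introduction

We work in the Euclidean space $\mathbb R^n$ and consider the problem
$$\min_{x\in\mathbb R^n}F(x):=(f_1(x),\dots,f_m(x))^\top,\tag{MOP}$$
whose objectives are convex and have $L$-Lipschitz gradients. Progress towards weak Pareto optimality is measured by the merit function of Tanabe et al. [10],
$$\varphi(x):=\sup_{z\in\mathbb R^n}\ \min_{i=1,\dots,m}\big(f_i(x)-f_i(z)\big).$$
The method studied here combines two ingredients, each of which has the rate $O(1/k^2)$ when used alone. We recall them first.

### 1.1 Accelerated gradient methods for multiobjective optimization

Let $\mathcal C(x):=\mathbf{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$. The steepest descent method of Fliege and Svaiter [2] moves along $-\mathbf{proj}_{\mathcal C(x)}(0)$. Tanabe et al. [9] obtained $\varphi(x_k)=O(1/k^2)$ for an accelerated proximal gradient method. Sonntag and Peitz [6, 7] extended the flow of Su et al. [8] to (MOP) and derived the scheme
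$$\pi_k=\frac{k-1}{k+2}(x_k-x_{k-1}),\qquad y_k=x_k+\pi_k,\qquad x_{k+1}=y_k-\mathbf{proj}_{s\mathcal C(y_k)}(\pi_k).\tag{AccG}$$
It has the same rate, with a constant that involves neither $m$ nor $n$. More recently, Huang [3] analyzed the proximal method under general momentum rules. None of these methods has a normalized gradient term.

### 1.2 Search direction correction

For a single objective, Wang et al. [11] corrected the momentum by a multiple of the normalized gradient and proved that the rate $O(1/k^2)$ is preserved. Yin [12] carried this correction over to (MOP), both as a flow and as an algorithm. Starting from $x_0=x_1$ and writing $u_k:=\mathbf{proj}_{\mathcal C(x_k)}(0)$, the algorithm is
$$\left\{\begin{aligned}\pi_k&=\frac{k-1}{k+\alpha-1}(x_k-x_{k-1})-\frac{\alpha-3}{k+\alpha-1}\,\frac{\|x_k-x_{k-1}\|}{\|u_k\|}\,u_k,\\ y_k&=x_k+\pi_k,\qquad x_{k+1}=y_k-\mathbf{proj}_{s\mathcal C(y_k)}(\pi_k).\end{aligned}\right.\tag{MFISC}$$
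The last step is printed in slightly different forms in [12]. We use the form on which the estimates there rest, which reduces to (AccG) for $\alpha=3$. The stopping tolerance is zero, so the method stops only if $u_k=0$.

The experiments in [12] use $\alpha=50$ and mostly favor (MFISC) over (AccG). The guarantee proved there is $\varphi(x_k)=O(\ln^2k/k^2)$, uniformly in $m$ and $n$. We know of no better uniform bound in the literature, and of no lower bound with a logarithm for this method.

### 1.3 Motivation

With one objective and a minimizer $z$, convexity gives $\langle u_k,x_k-z\rangle\ge0$, and this sign makes the Lyapunov function of [11] decrease. With several objectives, an iterate can be better than the comparison point in some objective, and the sign can fail. Since $u_k$ is normalized, an arbitrarily small gradient can then give a substantial push away from $z$. In [12] this push is estimated by the Cauchy–Schwarz inequality, which produces the factor $\ln^2k$.

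*Is the logarithm caused by the proof or by the method? If by the method, what is its true exponent?*

### 1.4 Contributions

Let $\alpha>3$ and $0<s\le1/L$, and let $R$ be the radius of the initial level set. Under the assumptions of Section 2.3, we prove the following.

- **Upper bound.** Every run satisfies $\varphi(x_k)\le C_\alpha R^2\ln^{2/3}k/(sk^2)$ for $k\ge2$ (Theorem 3.1). The proof uses later iterates as comparison points to show that steps with the wrong sign are rare.
- **Lower bound.** For every large $N$, there is a problem with $m,n=O(\ln^{8/3}N)$ on which $\varphi(x_N)\ge c_\alpha R^2\ln^{2/3}N/(sN^2)$ (Theorem 4.1). The problem depends on $N$, so this is not a statement about the asymptotic rate on one fixed problem.
- **Dependence on the size.** Any bound of order $1/k^2$ for problems with $m,n\le d$ has a constant of order at least $d^{1/4}$ (Corollary 4.1).

**Table 1.** Worst-case merit bounds for (MFISC).

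| | Objectives | Parameter | Rate |
|---|---|---|---|
| Wang et al. [11] | $m=1$ | $\alpha\ge3$ | $O(1/k^2)$ |
| Sonntag and Peitz [7] | any $m$ | $\alpha=3$ | $O(1/k^2)$ |
| Yin [12] | any $m$ | $\alpha>3$ | $O(\ln^2k/k^2)$ |
| Theorems 3.1 and 4.1 | $m$ unrestricted | $\alpha>3$ | $\Theta(\ln^{2/3}k/k^2)$ |

Our objectives are Moreau envelopes of piecewise affine functions. Such smoothing is a known tool for lower bounds; see Dragomir et al. [1]. Ma and Chen [4] use it to steer gradient descent through successive orthogonal coordinates. What is specific to (MFISC) is the trajectory, along which the correction repeatedly creates distance that is then converted into speed.

### 1.5 Organization

Section 2 collects the preliminary material. Section 3 proves the upper bound, Section 4 constructs the worst-case problems, and Section 5 concludes. Three technical proofs are deferred to the appendices.

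## 2 Preliminary

### 2.1 Notation

We fix $\alpha>3$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We write $r_+:=\max\{r,0\}$ and
$$\gamma:=\alpha-3,\quad t_k:=k+\alpha-1,\quad \Delta_k:=x_k-x_{k-1},\quad \hat u_k:=\frac{u_k}{\|u_k\|},\quad w_k:=\Delta_k+\|\Delta_k\|\hat u_k .$$

### 2.2 Pareto optimality and merit function

A point $x$ is weakly Pareto optimal if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. For smooth convex objectives this is equivalent to $0\in\mathcal C(x)$. The merit function is nonnegative and vanishes exactly at these points [10].

### 2.3 Assumption

**Assumption 1.** Every $f_i$ is convex, bounded below and differentiable, with an $L$-Lipschitz gradient.

**Assumption 2.** At least one $f_i$ has bounded level sets.

These are the standing assumptions of [12]; the third assumption made there follows from them by compactness. As in [12], we put $\mathcal L:=\{x:F(x)\le F(x_0)\}$ and $R:=\sup_{x\in\mathcal L}\|x\|$.

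### 2.4 Basic estimates

Replacing $f_i$ by $s\lambda^{-2}f_i(\lambda\,\cdot)$ and $x_k$ by $x_k/\lambda$ turns $(s,L,R)$ into $(1,sL,R/\lambda)$. In all lemmas and proofs we therefore take $s=1$ and $L\le1$.

Put $g_k:=\mathbf{proj}_{\mathcal C(y_k)}(\pi_k)$, so that $\Delta_{k+1}=\pi_k-g_k$. Then
$$t_k\Delta_{k+1}=(k-1)\Delta_k-\gamma\|\Delta_k\|\hat u_k-t_kg_k=(t_k-3)\Delta_k-\gamma w_k-t_kg_k.\tag{2.1}$$
Since $\|w_k\|^2=2\langle w_k,\Delta_k\rangle$, we also have
$$t_k^2\|\pi_k\|^2=(t_k-3)^2\|\Delta_k\|^2-\gamma(k-1)\|w_k\|^2.\tag{2.2}$$
In particular, $\|\pi_k\|\le\|\Delta_k\|$. The next lemma follows the one-step estimates of [7].

**Lemma 2.1.** *Let $\beta_k:=\langle g_k,\Delta_{k+1}\rangle+\frac12\|g_k\|^2=\frac12\|\pi_k\|^2-\frac12\|\Delta_{k+1}\|^2$. Then:*

(i) *$f_i(x_{k+1})-f_i(x_k)\le\min\{\beta_k,\ 2\|g_k\|\|\Delta_{k+1}\|\}$ for all $i$.*

(ii) *$\min_i\big(f_i(x_{k+1})-f_i(z)\big)\le\langle g_k,x_k-z\rangle+\beta_k$ for all $z$.*

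(iii) *$x_k\in\mathcal L$, the supremum defining $\varphi(x_k)$ is attained in $\mathcal L$, and $\varphi(x_k)\le2R^2$.*

*Proof.* The projection inequality gives $\langle\nabla f_i(y_k)-g_k,\Delta_{k+1}\rangle\le0$. The descent lemma and convexity give
$$f_i(x_{k+1})-f_i(z)\le\langle\nabla f_i(y_k),x_{k+1}-z\rangle+\tfrac12\|g_k\|^2 .$$
Taking $z=x_k$ yields the first bound in (i). Averaging with weights that represent $g_k$ yields (ii). The second bound in (i) follows from $f_i(x_{k+1})-f_i(x_k)\le\langle\nabla f_i(x_{k+1}),\Delta_{k+1}\rangle$ and $\|\nabla f_i(x_{k+1})-\nabla f_i(y_k)\|\le\|g_k\|$.

By (i), $f_i(x_k)+\frac12\|\Delta_k\|^2$ is nonincreasing, so $x_k\in\mathcal L$. The supremum may be restricted to the compact set $\{z:F(z)\le F(x_k)\}$. A maximizer $z$ is weakly Pareto optimal, so a convex combination of the objectives has zero gradient at $z$. The descent lemma for this combination gives $\varphi(x_k)\le\frac12\|x_k-z\|^2$. ∎

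## 3 Convergence analysis

In this section we scale so that $R=1/2$; the case $R=0$ is trivial. Thus $\mathcal L$ has diameter at most $1$.

### 3.1 Lyapunov function

Put $A_k:=t_k(t_k-1)$ and $B_k:=t_k^2-5t_k+8$. Both lie in $[t_k^2/5,t_k^2]$. Fix an index $N$ such that
$$\Lambda^2:=\max_{1\le k\le N}\Big(A_k\varphi(x_k)+\tfrac12B_k\|\Delta_k\|^2\Big)\quad\text{is attained at }k=N.\tag{3.1}$$
We assume that $\Lambda$ exceeds a sufficiently large constant $\Lambda_0(\alpha)$, and we shall show that $\Lambda^3\le C\ln N$. Let $z^*\in\mathcal L$ attain $\varphi(x_N)$.

The function $\mathcal E_k$ below is a variant of those in [11, 12]. The objective gap is replaced by a lower bound $\Sigma_k$ that serves several comparison points at once.

**Definition 3.1.** Let $\Sigma_N:=\varphi(x_N)$ and $\Sigma_k:=\Sigma_{k+1}-\beta_k$ for $k<N$. Define
$$E_k:=A_k\Sigma_k+\tfrac12B_k\|\Delta_k\|^2,\qquad H_k(z):=(t_k-3)\langle\Delta_k,x_k-z\rangle+\|x_k-z\|^2,$$
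$$\mathcal E_k(z):=E_k+2H_k(z)+\gamma\|x_{k-1}-z\|^2 .$$
For $k<N$, define also
$$Q_k:=(t_k-1)\|\Delta_{k+1}\|^2-t_k\Sigma_k,\qquad S_k(z):=\langle g_k,x_k-z\rangle-\Sigma_k,$$
$$D_k:=\tfrac12\big(B_k\|\Delta_k\|^2-A_{k+1}\|\pi_k\|^2\big),\qquad W_k:=t_k\|w_k\| .$$

**Lemma 3.1.** *For $k<N$ and all $z$, we have $D_k\ge cW_k^2/t_k$ and*
$$E_{k+1}-E_k=-2Q_k-D_k,\tag{3.2}$$
$$H_{k+1}(z)-H_k(z)=Q_k-t_kS_k(z)-\gamma\langle w_k,x_k-z\rangle,\tag{3.3}$$
$$\mathcal E_{k+1}(z)-\mathcal E_k(z)\le-D_k-2t_kS_k(z)-2\gamma\|\Delta_k\|\langle\hat u_k,x_k-z\rangle.\tag{3.4}$$

*Proof.* We have $A_{k+1}(t_k-3)^2/t_k^2=t_k^2-5t_k+3+9/t_k\le B_k$. Hence (2.2) gives $D_k\ge\frac\gamma2(k-1)\|w_k\|^2$, and the first claim follows because $w_1=0$.

Identity (3.2) follows from $A_{k+1}-A_k=2t_k$ and $A_{k+1}-B_{k+1}=4(t_k-1)$. For (3.3), insert (2.1) into
$$H_{k+1}(z)=t_k\langle\Delta_{k+1},x_k-z\rangle+(t_k-1)\|\Delta_{k+1}\|^2+\|x_k-z\|^2 .$$
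Finally, (3.4) follows from (3.2), (3.3) and $\|x_k-z\|^2-\|x_{k-1}-z\|^2\le2\langle\Delta_k,x_k-z\rangle$. ∎

Call $z$ *admissible at* $k<N$ if either $z=z^*$, or $z=x_l$ with $k<l\le N$ and $\Sigma_l\le0$. For such $z$, summing Lemma 2.1(i) and then applying Lemma 2.1(ii) gives, for all $i$,
$$f_i(x_k)-f_i(z)\ge\Sigma_k,\qquad f_i(x_{k+1})-f_i(z)\ge\Sigma_{k+1},\qquad S_k(z)\ge0.\tag{3.5}$$
In particular, $\Sigma_k\le\varphi(x_k)\le1/2$. Also, $\Sigma_k+\frac12\|\Delta_k\|^2$ is nonincreasing, and hence nonnegative. Together with (3.1), this yields
$$t_k\|\Delta_k\|\le4\Lambda,\qquad|Q_k|\le C\Lambda^2/t_k,\qquad E_k\le\min\{\Lambda^2,t_k^2\},\qquad E_N=\Lambda^2.\tag{3.6}$$

Let $k_0$ be the least index such that $E_k\ge\Lambda^2/2$ for all $k_0\le k\le N$. Then $t_{k_0}\ge\Lambda/\sqrt2$, so $k_0\ge2$, and (3.2) gives $E_{k_0}\le\Lambda^2/2+C\Lambda$. Define
$$I:=\{k_0,\dots,N-1\},\qquad Z:=\{k\in I:\ \Sigma_k<0,\ \ t_k\|\Delta_{k+1}\|\ge\Lambda/40\}.$$

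**Lemma 3.2.** (i) *If $k\in Z$, then $Q_k\ge c\Lambda^2/t_k$.*

(ii) *If $k\in I\setminus Z$ and $z$ is admissible at $k$, then $\langle\hat u_k,x_k-z\rangle\ge0$ and $H_k(z)\le W_k\|x_k-z\|+\|x_k-z\|^2$.*

*Proof.* Part (i) is immediate. For (ii), we first show that $F(z)\le F(x_k)$. If $\Sigma_k\ge0$, this follows from (3.5).

Otherwise $t_k\|\Delta_{k+1}\|<\Lambda/40$. From $E_{k+1}\ge\Lambda^2/2$, $B_{k+1}\le t_k^2$ and $A_{k+1}\le\frac43t_k^2$, we get $\Sigma_{k+1}\ge\Lambda^2/(4t_k^2)$. Moreover, $\|g_k\|\le\|\Delta_k\|+\|\Delta_{k+1}\|\le5\Lambda/t_k$. Lemma 2.1(i) and (3.5) now give
$$f_i(x_{k+1})-f_i(x_k)\le\frac{\Lambda^2}{4t_k^2}\le\Sigma_{k+1}\le f_i(x_{k+1})-f_i(z).$$

Thus $F(z)\le F(x_k)$ in both cases, and convexity gives $\langle\hat u_k,x_k-z\rangle\ge0$. It follows that $\langle\Delta_k,x_k-z\rangle\le\langle w_k,x_k-z\rangle$, which bounds $H_k(z)$. ∎

### 3.2 Convergence rate

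For $P\subseteq I$, let $\mu(P):=\sum_{k\in P}1/t_k$. Put
$$T:=\mu(I)\le\ln N,\qquad X:=\Lambda^2+\sum_{k\in I}\big(D_k+2t_kS_k(z^*)\big).$$
By Lemma 3.1 and (3.5), $\sum_{k\in I}W_k^2/t_k\le CX$. The next two lemmas bound $\mu(Z)$ from below and from above.

**Lemma 3.3.** $X\le C\mu(Z)$.

*Proof.* Let $\zeta_k:=(H_k(z^*)-1)_+\le4\Lambda$. By Lemma 3.2(ii), $\zeta_k\le W_k$ on $I\setminus Z$. The convexity of $r\mapsto(r-1)_+^3$ and (3.3) give
$$\zeta_{k+1}^3-\zeta_k^3\ge3\zeta_k^2\big(Q_k-t_kS_k(z^*)-\gamma\|w_k\|\big).$$
We sum over $I$, using $\|w_k\|\le8\Lambda/t_k$, (3.6) and Lemma 3.2(i). This yields
$$c\Lambda^2\sum_{k\in Z}\frac{\zeta_k^2}{t_k}\le C\Lambda^3+C\Lambda^2\sum_{k\in I\setminus Z}\frac{W_k^2}{t_k}+C\Lambda^2\sum_{k\in I}t_kS_k(z^*).$$
Hence $\sum_{k\in Z}\zeta_k^2/t_k\le CX$.

Since $|\mathcal E_k(z^*)-E_k|\le C\Lambda$, we have $\mathcal E_N(z^*)-\mathcal E_{k_0}(z^*)\ge\Lambda^2/4$. Now sum (3.4) over $I$ with $z=z^*$. Its last term is nonpositive outside $Z$, and on $Z$
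$$-\|\Delta_k\|\langle\hat u_k,x_k-z^*\rangle=\langle\Delta_k-w_k,x_k-z^*\rangle\le C\,\frac{1+\zeta_k+W_k}{t_k}.$$
The Cauchy–Schwarz inequality gives $X\le C\mu(Z)+C\sqrt{\mu(Z)X}$, which proves the claim. ∎

**Lemma 3.4.** $\mu(Z)\le C\big(1+T/\Lambda+\sqrt{TX/\Lambda}\big)$.

*Proof.* Consider the maximal runs $P=\{b,\dots,a-1\}$ of consecutive indices in $I\setminus Z$ that are followed by an index $a\in Z$. Summing (3.2) from $k_0$ to $\max Z$ and using Lemma 3.2(i), we obtain
$$c\Lambda^2\mu(Z)\le\Lambda^2+\sum_P(E_a-E_b).\tag{3.7}$$

Fix a run and put $\lambda:=\mu(P)$. The point $x_a$ is admissible at every $k\in P$. By (3.4), (3.5) and Lemma 3.2(ii), $\mathcal E_k(x_a)$ is therefore nonincreasing for $b\le k\le a$. The points $x_{b-1},\dots,x_a$ lie within distance $\min\{1,8\Lambda\lambda\}$ of $x_a$. Hence, for every $k\in P$,
$$E_a\le\mathcal E_a(x_a)\le\mathcal E_k(x_a)\le E_k+C\Lambda\lambda(W_k+1).\tag{3.8}$$

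Let $P'$ be the set of $k\in P$ with $\mu(\{b,\dots,k-1\})\le\lambda/\Lambda$. Then $\mu(P')\ge\lambda/\Lambda$, so some $k\in P'$ satisfies $W_k^2\le(\Lambda/\lambda)\sum_{l\in P}W_l^2/t_l$. For this $k$, (3.2) and (3.6) give $E_k-E_b\le C\Lambda\lambda$. Thus (3.8) implies
$$E_a-E_b\le C\Lambda\lambda+C\Lambda^{3/2}\Big(\lambda\sum_{l\in P}\frac{W_l^2}{t_l}\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, the sum over all runs is at most $C\Lambda T+C\Lambda^{3/2}\sqrt{TX}$. Inserting this into (3.7) completes the proof. ∎

**Theorem 3.1.** *Let $\alpha>3$ and $0<s\le1/L$, and let Assumptions 1 and 2 hold. There is a constant $C_\alpha$, depending only on $\alpha$, such that every iterate of (MFISC) with $k\ge2$ satisfies*
$$\varphi(x_k)+\frac1{2s}\|x_k-x_{k-1}\|^2\le C_\alpha\,\frac{R^2\ln^{2/3}k}{s\,k^2}.$$

*Proof.* Given $k$, choose $N\le k$ to maximize the expression in (3.1) over the indices up to $k$. If $\Lambda\ge\Lambda_0$, Lemmas 3.3 and 3.4 give $X\le C(1+T/\Lambda+\sqrt{TX/\Lambda})$. Hence $\Lambda^2\le X\le C(1+T/\Lambda)$, and so $\Lambda^3\le C\ln k$. This bound also holds if $\Lambda<\Lambda_0$. Since $A_k,B_k\ge k^2/5$, undoing the scaling gives the result. ∎

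## 4 Construction of worst-case problems

We first prescribe a sequence satisfying (2.1), and afterwards find objectives that generate it.

Informally, the sequence behaves as follows. In a *flight*, the current motion is stopped, its kinetic energy is stored in the objective values, and this energy is recovered along a new direction. A flight nearly preserves the scaled speed $k\|\Delta_k\|$. In a *drift*, $u_k$ is tiny and slightly tilted, so the correction pushes one coordinate away from the origin. A later flight along that coordinate turns the new distance into additional speed. At scaled speed $\Lambda$, drifts can fill a fraction of order $1/\Lambda$ of the time before they cost more than they gain. Thus $\Lambda^2$ grows by about $1/\Lambda$ per unit of $\ln k$, which leads to $\Lambda^3\approx\ln k$.

### 4.1 Parameters and phases

The notation of Section 3 is no longer in force. We fix a small $\omega>0$ and then a small $\sigma>0$, both depending only on $\alpha$. Finally we take $N$ large. Set
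$$\Lambda:=(\sigma\ln N)^{1/3},\quad\rho:=\Lambda^{-4},\quad\psi:=\frac{\omega^2}{\Lambda},\quad\theta:=\frac{\omega^4}{\Lambda},\quad\kappa:=\big\lceil N\exp(-\omega^{-8}\Lambda^3)\big\rceil,$$
$$\epsilon:=N^{-1/20},\quad K:=\frac{\epsilon^{-6}}{N^2},\quad M:=\frac{\epsilon^{-2}}{N^2},\quad\delta:=\frac{\epsilon^2}{N^2},\quad\lambda_j:=\Big(1+\frac1j\Big)\frac{\epsilon^3}{N^2}.$$

The constants $c,C$ do not depend on $\omega$, $\sigma$, $N$ or any running index. We write $A=O_*(B)$ if $|A|\le(N/\kappa)^CB$, and $A\succeq B$ if $A\ge(N/\kappa)^{-C}B$. For large $N$, the hidden factors absorb any fixed power of $\Lambda/\omega$. On the other hand, $N/\kappa\le N^{\sigma\omega^{-8}}$, and only finitely many exponents $C$ occur below. We choose $\sigma$ so small that every hidden factor is at most $\epsilon^{-1/4}$.

We use orthonormal vectors $e_0,e_1,e_*$, along which $x_0=x_1$ has the coordinates $0,0,1$. We also use further orthonormal vectors, along each of which $x_1$ has the coordinate $\rho$. Such a vector is called *fresh* until it is first used. Only finitely many will be needed, and $\mathbb R^n$ is the span of all the vectors used. The coordinate $\chi_k:=\langle e_0,x_k\rangle$ serves as a clock.

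The sequence consists of $m$ *phases*, delimited by $1=k_1<\dots<k_{m+1}$. Phase $j$ has a slope $a_j>0$ and orthonormal vectors $p_j,q_j\perp e_0$, except that $q_1=0$. With $U_j:=a_jp_j+\lambda_je_0$, we run (2.1) using
$$g_k:=U_j+\min\{M,\langle q_j,\pi_k\rangle_+\}\,q_j,\qquad\hat u_{k+1}:=\frac{U_j}{\|U_j\|}\qquad(k_j\le k<k_{j+1}),\tag{4.1}$$
and $\hat u_1:=U_1/\|U_1\|$. Thus $g_k$ is the projection of $\pi_k$ onto the segment $[U_j,U_j+Mq_j]$. In particular,
$$\|\Delta_{k+1}\|\le\|\pi_k-U_j\|\le\|\Delta_k\|+\|U_j\|.\tag{4.2}$$

Define $V_k:=(t_k-3)\Delta_k$, $Y_k:=V_k+2x_k$ and $J_k:=(k-1)\Delta_k+(\alpha-1)x_k$. The vector $Y_k$ is a discrete form of the one in the Lyapunov function of [8]. By (2.1),
$$Y_{k+1}=t_k\Delta_{k+1}+2x_k=Y_k-\gamma w_k-t_kg_k,\qquad J_{k+1}=J_k-\gamma\|\Delta_k\|\hat u_k-t_kg_k.\tag{4.3}$$

All indices below are at most $5N$, and all slopes satisfy $\delta\le a_j\le\Lambda^6/\kappa^2$.

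**Lemma 4.1.** *As long as these two bounds hold,*
$$\|\Delta_{k+1}\|=O_*(k/N^2),\qquad\chi_k-\chi_{k+1}\ge c\,\epsilon^3k/N^2,\qquad|\chi_k|+|\langle e_0,V_k\rangle|=O_*(\epsilon).$$

*Proof.* The first estimate follows from (4.2). By (2.1),
$$\chi_k-\chi_{k+1}\ge\frac{k-1}{t_k}(\chi_{k-1}-\chi_k)+\frac{\epsilon^3}{N^2},$$
and induction gives the second estimate with $c=1/(\alpha+1)$. Since $0<\langle e_0,\hat u_k\rangle\le2\epsilon$, (4.3) gives $\langle e_0,J_k\rangle=O_*(\epsilon)$. Both terms of $\langle e_0,J_k\rangle$ are nonpositive, which proves the third estimate. ∎

### 4.2 Launch, flights and drifts

The *duration* of a stretch of iterations from index $\ell$ to index $r$ is $\ln(r/\ell)$. If phase $j$ is the launch or a flight, its *exit speed* is $-\langle p_j,V_{k_{j+1}}\rangle$.

**Launch.** Phase 1 has $p_1=e_1$, $a_1=500/\kappa^2$ and $k_2=\kappa$. The motion is along $-U_1$, so $w_k=0$ and $\|\Delta_{k+1}\|=(1-3/t_k)\|\Delta_k\|+\|U_1\|$. Induction gives
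$$\tfrac14(k-1)\|U_1\|\le\|\Delta_k\|\le(k-1)\|U_1\| .$$
Hence the exit speed is at least $110$, and the distance covered is at most $500$.

**Flights.** Suppose phase $j$ starts at $\ell=k_j$ with given vectors $p,q$. Write
$$t:=t_\ell,\qquad\xi_k:=\langle p,x_k\rangle,\qquad d_k:=\langle q,\Delta_k\rangle,\qquad\nu:=\min\{\langle q,V_\ell\rangle,\Lambda\}.$$
Let $V'$ be the component of $V_\ell$ orthogonal to $p,q,e_0$. We require
$$\kappa\le\ell\le2N,\qquad\nu\ge50,\qquad\rho\le\xi_\ell\le1,\qquad0\le\langle p,V_\ell\rangle\le1,\qquad\|V'\|\le\tfrac12.\tag{H}$$

By (2.1) and (4.1), the numbers $d_k$ do not depend on the slope of this phase, and
$$d_{\ell+1}=d_\ell-M+O_*(N^{-2}),\qquad d_{k+1}=\Big(\frac{k-1}{t_k}d_k-M\Big)_+\quad(k>\ell).$$
Here $d_\ell\succeq1/N$ and $d_\ell=O_*(1/N)$. Thus $d_k$ decreases by $M(1+O_*(\epsilon^2))$ per step until it reaches zero, where it stays. This *braking* takes $O_*(\epsilon^2N)$ steps. Summing an arithmetic progression shows that its depth is
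$$\eta:=\sum_{k>\ell}d_k=\frac{d_\ell^2}{2M}\big(1+O_*(\epsilon^2)\big)=O_*(\epsilon^2),$$
and that
$$\langle q,x_k-x_\ell\rangle\ge(k-\ell)d_\ell/3\quad\text{during braking}.\tag{4.4}$$
We choose the slope
$$a:=\frac{1}{\xi_\ell}\min\Big\{M\eta,\frac{\Lambda^2}{2t^2}\Big\},\qquad\text{so that}\qquad2at^2\xi_\ell=\nu^2\big(1+O_*(\epsilon^2)\big).\tag{4.5}$$
In particular, $c/N^2\le a\le\Lambda^6/\kappa^2$. The flight ends at the first index $r=k_{j+1}$ with $\xi_r\le\epsilon$. It is called *straight* if it follows the launch or a flight and $q=-p_{j-1}$.

**Lemma 4.2.** *Under (H), the following hold.*

(i) *The number of steps satisfies $ct\xi_\ell/\nu\le r-\ell\le14t\xi_\ell/\nu$. In particular, braking ends before the flight does.*

(ii) *Throughout the flight, $\epsilon/2\le\xi_k\le4\xi_\ell$ and $|\xi_k-\xi_{k-1}|\le C\nu/t$, and the component of $V_k$ orthogonal to $p,q$ has norm at most $1$.*

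(iii) *The sequence $\xi_\ell,\dots,\xi_r$ first increases and then decreases. It only decreases if $p$ is fresh.*

(iv) *The exit speed $\nu'$ satisfies $0<\nu'\le C\nu$ and*
$$\nu'^2\ge\nu^2+\big(1-C\xi_\ell/\nu^2\big)\langle p,Y_\ell\rangle^2-O_*(\epsilon).$$

*Proof.* See Appendix A.1. ∎

**Drifts.** A drift follows a flight along a vector $e$ that was fresh when that flight began. It uses one more basis vector $\bar e\perp e,q_{j-1}$, called the *reservoir*. Its data are
$$p_j:=e\cos\psi-\bar e\sin\psi,\qquad q_j:=q_{j-1},\qquad a_j:=\delta .$$
It ends at the first index $r$ with $\langle e,x_r\rangle\le-\theta\rho$.

**Lemma 4.3.** *Suppose the preceding flight satisfies (H) and has exit speed $\nu'\ge50$. Then the drift has duration at most $C\theta\rho/\nu'$, and throughout it*
$$\langle q_j,\Delta_k\rangle=0,\qquad\nu'-2\le-\langle e,V_k\rangle\le\|V_k\|\le2\nu' .$$
*At its end, $-\langle e,Y_r\rangle\ge\nu'-C\psi^2\theta\rho$. Over the drift, $\langle\bar e,J_k\rangle$ increases by an amount between $c\psi\theta\rho$ and $C\psi\theta\rho$.*

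*Proof.* See Appendix A.2. ∎

Every drift is followed by a *return flight*. Write $\langle e,x_r\rangle=-\theta'\rho$, where $\theta\le\theta'\le2\theta$, and take a fresh vector $e'$. The return flight uses
$$p:=\frac{e'-\theta'e}{\sqrt{1+\theta'^2}},\qquad q:=-\frac{e+\theta'e'}{\sqrt{1+\theta'^2}}.\tag{4.6}$$
Since $\langle e',x_r\rangle=\rho$ and $\langle e',V_r\rangle=0$, we have
$$\begin{gathered}\langle q,x_r\rangle=0,\qquad\langle p,x_r\rangle=\rho\sqrt{1+\theta'^2},\qquad\langle p,V_r\rangle=\theta'\langle q,V_r\rangle,\\ \langle q,V_r\rangle^2+\langle p,Y_r\rangle^2=\langle e,Y_r\rangle^2+4\rho^2.\end{gathered}\tag{4.7}$$

### 4.3 The trajectory

After the launch, the phases are grouped into *stages* of two kinds.

- A *block* consists of a straight flight along a fresh vector, a drift, and a return flight.
- A *release* is a straight flight along the current reservoir.

In a *round*, we choose a fresh reservoir $\bar e$, run blocks until $\langle\bar e,J_k\rangle\ge\omega$ at the end of a block, and then run a release. We repeat rounds, and stop as soon as a stage ends at an index of at least $(1-\sqrt\omega/\Lambda)N$. The last phase is then a straight flight along $e_*$.

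After flight $j$, all later vectors $p,q$ are orthogonal to $q_j$, except when a drift repeats $q_j$. Hence
$$\langle q_j,x_k\rangle\ \text{ remains constant for all later }k\text{ once the braking of flight }j\text{ has ended}.\tag{4.8}$$
Consequently, at the end of flight $j$ the velocity lies in the span of $p_j$, $e_0$ and the current reservoir.

**Lemma 4.4.** *The construction is well defined. Every flight satisfies (H), and every flight before the last has exit speed at least $50$. Moreover:*

(i) *$m,n\le C\omega^{-8}\Lambda^8$, and $\|x_k\|\le R_0:=C\omega^{-4}$ for all $k\le k_{m+1}$.*

(ii) *$k_m<N<k_{m+1}$, and $z:=x_{k_{m+1}}$ satisfies $\langle q_m,x_N-z\rangle=0$ and $\langle U_m,x_N-z\rangle\ge c\Lambda^2/N^2$.*

*Proof.* After the launch or after a stage, call the minimum of $\Lambda$ and the latest exit speed the *level*. We argue by induction over the stages, with the hypothesis that the level is at least $100$.

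*Step 1: the reservoir.* Before its release, $\langle\bar e,\hat u_k\rangle\le0$ and $\langle\bar e,g_k\rangle\le0$. Hence $\langle\bar e,\Delta_k\rangle\ge0$, and $\langle\bar e,J_k\rangle$ is nondecreasing from its initial value $(\alpha-1)\rho$. Within a block, it changes only during the drift and, by $O_*(1/N)$, in the next step. By Lemma 4.3, a round therefore has at most $C\omega/(\psi\theta\rho)$ blocks, and $\langle\bar e,J_k\rangle\le2\omega$. It follows that
$$\rho\le\langle\bar e,x_k\rangle\le\omega,\qquad0\le\langle\bar e,V_k\rangle\le3\omega .$$
This verifies (H) for every straight flight that starts by index $N$.

At the start of the release, $\langle\bar e,Y_k\rangle\ge\frac{2}{\alpha-1}\langle\bar e,J_k\rangle\ge\frac{2\omega}{\alpha-1}$. By Lemma 4.2(iv), a release entered at level $\nu$ has squared exit speed at least $\nu^2+c\omega^2$. Its duration is at most $C\omega/\nu$.

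*Step 2: a block.* Let the block start at level $\nu$. Its first flight has exit speed between $\nu-O_*(\epsilon)$ and $C\nu$. At the end $r$ of the drift, Lemma 4.3 gives
$$|\langle e,Y_r\rangle|\ge\nu-C\psi^2\theta\rho,\qquad\nu/2\le\langle q,V_r\rangle\le C\nu .$$
By (4.7), $0\le\langle p,V_r\rangle\le C\theta\nu\le1$ and $0\le\langle p,Y_r\rangle\le C\theta\nu$. Thus the return flight satisfies (H). By Lemma 4.2(iv) and (4.7), its squared exit speed is at least
$$\min\{\Lambda^2,\langle e,Y_r\rangle^2\}-C\theta^2\rho\ \ge\ \nu^2-C(\Lambda\psi^2\theta\rho+\theta^2\rho)\ \ge\ \nu^2-C\omega^2\psi\theta\rho .$$
The block has duration at most $C\rho/\nu$.

*Step 3: the rounds.* The blocks of one round lower the squared level by at most $C\omega^3$ in total. The release raises it by $c\omega^2$, or brings it to $\Lambda^2$. For small $\omega$, all levels in round $i$ therefore satisfy
$$\nu^2\ge\min\{\Lambda^2,\ 110^2+c\omega^2(i-1)\}-1 .$$
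This closes the induction.

Choose $i_0\le C\Lambda^2/\omega^2$ so that the minimum equals $\Lambda^2$ for all $i>i_0$. In a round $i\le i_0$ we have $\nu\ge c\omega\sqrt i$, so its duration is at most $C/(\psi\theta\sqrt i)$. The first $i_0$ rounds have total duration at most
$$\frac{C\sqrt{i_0}}{\psi\theta}\le C\omega^{-7}\Lambda^3\le\frac12\ln\frac N\kappa .$$
They are therefore completed before index $N/2$. From then on the level is at least $\Lambda/2$, and every stage has at most $C\omega N/\Lambda$ steps.

*Step 4: the last flight.* By the stopping rule,
$$\frac{\sqrt\omega\,N}{2\Lambda}\le N-k_m\le\frac{\sqrt\omega\,N}{\Lambda}.$$
The last flight starts with $\xi_{k_m}=1$ and $\nu\ge\Lambda/2$, so $a_m\ge c\Lambda^2/N^2$ by (4.5). Its braking is over at index $N$. By Lemma 4.2(ii), $\xi_k\ge1-C\sqrt\omega\ge3/4$ for $k_m\le k\le N$. Since the clock decreases, (ii) follows.

*Step 5: the size.* Every flight has duration at least $c\rho/\Lambda$, and the total duration after the launch is at most $C\omega^{-8}\Lambda^3$. Hence $m\le C\omega^{-8}\Lambda^8$, and $n\le m+3$. The coordinates along $e_0,e_1,e_*$ and the current reservoir are bounded by $C$. By Lemma 4.2(ii) and (4.8), all other coordinates are bounded by $C\rho$. Thus $\|x_k\|^2\le C+Cm\rho^2\le C\omega^{-8}$. ∎

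### 4.4 The objective functions

Let $h_j$ be the affine functions determined by
$$\nabla h_j=a_jp_j+Mq_j,\qquad h_1(x_1)=0,\qquad h_j(x_{k_j})=h_{j-1}(x_{k_j})\quad(j\ge2).$$

**Lemma 4.5.** *If $k_j\le k\le k_{j+1}$, then $h_i(x_k)\le h_j(x_k)$ for all $i=1,\dots,m$.*

*Proof.* See Appendix B. ∎

We use the clock to make these inequalities strict. Let $\mathcal X_j:=\{x_k:k_j<k\le k_{j+1}\}$, and add $x_1$ to $\mathcal X_1$. For $j\ge2$, put $\bar\chi_j:=\frac12(\chi_{k_j}+\chi_{k_j+1})$. The difference $\chi_k-\bar\chi_j$ is positive for $k\le k_j$ and negative otherwise. Lemma 4.1 and $k_j\ge\kappa$ give
$$|\chi_k-\bar\chi_j|\succeq\epsilon^3\big(|k-k_j|+1\big)/N.\tag{4.9}$$
Define
$$\begin{aligned}G_j(x)&:=h_j(x)+\lambda_1\langle e_0,x\rangle+\sum_{i=2}^j(\lambda_i-\lambda_{i-1})\big(\langle e_0,x\rangle-\bar\chi_i\big),\\ G_j'(x)&:=G_j(x)-M\langle q_j,x-x_{k_{j+1}}\rangle,\\ \Phi_j&:=\max\{G_j',G_{j+1},\dots,G_m\},\\ G_j''(x)&:=\Phi_j(x_{k_j})+K\big(\langle e_0,x\rangle-\bar\chi_j\big)\qquad(j\ge2).\end{aligned}$$
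The gradients of $G_j$, $G_j'$ and $G_j''$ are $U_j+Mq_j$, $U_j$ and $Ke_0$, respectively. Put $\hat f_1:=\Phi_1$ and $\hat f_i:=\max\{G_i'',\Phi_i\}$ for $i\ge2$. The objectives are
$$f_i(x):=\min_{\|y\|\le R_0+1}\Big\{\hat f_i(y)+\frac L2\|x-y\|^2\Big\},\qquad i=1,\dots,m.\tag{4.10}$$

Each $f_i$ is the Moreau envelope of a proper closed convex function. By [5], it is convex and has the $L$-Lipschitz gradient $L(x-y(x))$, where $y(x)$ is the minimizer in (4.10). It is also coercive, so Assumptions 1 and 2 hold.

**Lemma 4.6.** *Let $N$ be large in terms of $\alpha$ and $L$. Within distance $2K/L$ of $\mathcal X_j$, we have $f_i=G-\|\nabla G\|^2/(2L)$, where*
$$G=G_j\ \text{ if }i<j,\qquad G=G_j'\ \text{ if }i=j,\qquad G=G_i''\ \text{ if }i>j .$$

*Proof.* We have $\lambda_{i-1}-\lambda_i\ge\epsilon^3/(mN)^2$ and $m=O_*(1)$. Lemma 4.5 and (4.9) therefore give $G_j-G_i\succeq\epsilon^6N^{-3}$ on $\mathcal X_j$ for all $i\ne j$. Next, $G_j'\ge G_j$ on $\mathcal X_j$, because $\langle q_j,x_k\rangle$ is nondecreasing during phase $j$. By (4.8), $G_i'=G_i$ on $\mathcal X_j$ for $i<j$.

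The function $\Phi_i$ is $2M$-Lipschitz, so
$$|\Phi_i(x_k)-\Phi_i(x_{k_i})|=O_*\big(\epsilon^{-2}|k-k_i|N^{-3}\big),\qquad K|\chi_k-\bar\chi_i|\succeq\epsilon^{-3}\big(|k-k_i|+1\big)N^{-3}.$$
Thus $G_i''-\Phi_i\succeq N^{-3}$ on $\mathcal X_j$ for $j<i$, and $\Phi_i-G_i''\succeq N^{-3}$ on $\mathcal X_j$ for $j\ge i$.

It follows that, on $\mathcal X_j$, the stated piece $G$ exceeds every other piece of $\hat f_i$ by a margin $\succeq\epsilon^6N^{-3}$. All pieces are $K$-Lipschitz, and $K^2=\epsilon^8N^{-3}$. For large $N$, we conclude that $\hat f_i=G$ within distance $3K/L\le1$ of $\mathcal X_j$. Since $\hat f_i\ge G$ everywhere, the minimum in (4.10) is attained at $y=x-\nabla G/L$ whenever $x$ is within distance $2K/L$ of $\mathcal X_j$. ∎

**Theorem 4.1.** *Let $\alpha>3$. There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, with the following property. Let $L>0$, $0<s\le1/L$ and $N\ge N_0(\alpha,sL)$. Then there are a problem satisfying Assumptions 1 and 2, with $m,n\le C_\alpha\ln^{8/3}N$, and a starting point such that (MFISC) generates $x_N$ and*
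$$\varphi(x_N)\ge c_\alpha\,\frac{R^2\ln^{2/3}N}{s\,N^2}>0 .$$

*Proof.* By scaling, we take $s=1$ and $L\le1$. We show that (MFISC), applied to (4.10), generates the sequence of Section 4.3.

Let $k_j\le k<k_{j+1}$. The point $y_k=x_{k+1}+g_k$ is within distance $2M\le K/L$ of $x_{k+1}\in\mathcal X_j$. By Lemma 4.6,
$$\mathcal C(y_k)=\mathcal C(x_{k+1})=\mathbf{conv}\{U_j,\ U_j+Mq_j,\ Ke_0\},$$
where $Ke_0$ is omitted if $j=m$. The same formula with $j=1$ gives $\mathcal C(x_1)$.

We have $\langle q_j,U_j\rangle=0$ and $\langle Ke_0,U_j\rangle\ge\epsilon^{-3}N^{-4}\ge\|U_j\|^2$. Hence the element of least norm in this set is $U_j\ne0$, in agreement with (4.1). Next, Lemma 4.1 gives
$$\langle Ke_0-g_k,\pi_k-g_k\rangle=\langle Ke_0-g_k,\Delta_{k+1}\rangle\le-c\,\epsilon^{-3}kN^{-4}+O_*(\epsilon^{-2}kN^{-4})\le0 .$$
Thus $g_k$, which is the projection of $\pi_k$ onto $[U_j,U_j+Mq_j]$, is also its projection onto $\mathcal C(y_k)$. By induction, the two sequences coincide up to index $k_{m+1}$.

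Both $x_N$ and $z=x_{k_{m+1}}$ belong to $\mathcal X_m$. Lemmas 4.6 and 4.4(ii) give, for every $i$,
$$f_i(x_N)-f_i(z)=\langle U_m,x_N-z\rangle\ge c\Lambda^2/N^2 .$$
Therefore $\varphi(x_N)\ge c(\sigma\ln N)^{2/3}/N^2$.

It remains to bound $R$. If $f_1(x)\le f_1(x_0)$, then $f_1(x)\le\hat f_1(x_0)$, and (4.10) gives $\frac L2\|x-y(x)\|^2\le K(2R_0+1)$. Hence $0<R\le R_0+2$ for large $N$. The numbers $R_0$, $\omega$ and $\sigma$ depend only on $\alpha$, and Lemma 4.4(i) bounds $m$ and $n$. ∎

**Corollary 4.1.** *Fix $\alpha>3$ and $0<s\le1/L$. Suppose that $\varphi(x_k)\le\Gamma_dR^2/(sk^2)$ for all iterates of (MFISC) on all problems with $m,n\le d$ that satisfy Assumptions 1 and 2. Then $\Gamma_d\ge c\,d^{1/4}$ for all large $d$.*

*Proof.* Apply Theorem 4.1 with the largest $N$ such that $C_\alpha\ln^{8/3}N\le d$. ∎

## 5 Conclusion

For every $\alpha>3$ and every fixed stepsize $s\le1/L$, the worst-case merit value of (MFISC) at a large iteration $k$, over problems of all sizes, has the exact order $R^2\ln^{2/3}k/(sk^2)$. The exponent $2$ of the logarithm in [12] can thus be lowered to $2/3$ and no further. The correction preserves the order $1/k^2$ for one objective, but for many objectives it makes the uniform guarantee strictly worse than that of (AccG).

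Our examples grow with the number of iterations, and we have not determined the optimal dependence on $m$ and $n$ in Corollary 4.1. We have also treated only the algorithm. A corresponding example for the flow in [12] would require smooth transitions between the phases.

## Appendix A. Proofs of Lemmas 4.2 and 4.3

### A.1 Proof of Lemma 4.2

The component of $V_k$ orthogonal to $p,q,e_0$ changes by $O_*(1/N)$ in the first step. In each later step, (2.1) multiplies it by a factor in $[0,1]$. Together with Lemma 4.1, this proves the last claim of (ii).

Write $Y_k^p:=\langle p,Y_k\rangle$, so that $2\rho\le Y_\ell^p\le3$. Put $\bar w_k:=\langle p,\Delta_k\rangle+\|\Delta_k\|\ge0$. For $k>\ell$ we have $1-\langle p,\hat u_k\rangle=O_*(\epsilon)$. Hence, over any initial part of the flight with at most $t$ steps,
$$\sum_k\big|\langle p,w_k\rangle-\bar w_k\big|=O_*(\epsilon).\tag{A.1}$$
For $i\le t$, (4.3) now gives
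$$Y^p_{\ell+i}\le2Y^p_\ell-ita\le6-ita.\tag{A.2}$$

While $\xi_k>0$, we have $t_k(\xi_{k+1}-\xi_k)\le Y^p_{k+1}$. Since $t\le t_k\le2t$, summation gives $\xi_{\ell+i}\le\xi_\ell+6i/t-ai^2/4$. By (4.5), $a\ge\nu^2/(3t^2\xi_\ell)$. Writing $i=\tau t\xi_\ell/\nu$, we obtain
$$\xi_{\ell+i}\le\xi_\ell\big(1+\tau-\tau^2/12\big).$$
The right-hand side is at most $4\xi_\ell$, and it is negative for $\tau\ge13$. This proves the upper bounds on $\xi_k$ and on $r-\ell$. Each step has length $O_*(1/N)$, so $\xi_r\ge\epsilon/2$.

Next, (2.1) and $\|\Delta_k\|\le|\langle p,\Delta_k\rangle|+d_k+2/t$ give
$$|\langle p,\Delta_{k+1}\rangle|\le|\langle p,\Delta_k\rangle|+\frac\gamma t\Big(d_k+\frac2t\Big)+a .$$
Summing yields $|\langle p,\Delta_k\rangle|\le C\nu/t$. Since $\xi_\ell-\xi_r\ge\xi_\ell/2$, the lower bound on $r-\ell$ follows. This proves (i) and (ii). It also gives $0<\nu'\le C\nu$, because $\xi_r<\xi_{r-1}$.

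For $k>\ell$, we have $\langle p,\Delta_{k+1}\rangle\le\frac{k-1}{t_k}\langle p,\Delta_k\rangle-a$. If $p$ is fresh, then $\langle p,\Delta_{\ell+1}\rangle=-a$. This proves (iii).

For (iv), let $\mathcal F_k:=(Y_k^p)^2+2at_{k-1}^2\xi_k$. By (4.3),
$$t_kY^p_{k+1}=t_k^2\xi_{k+1}-t_{k-1}^2\xi_k+\xi_k,\qquad Y^p_{k+1}-Y^p_k=-\gamma\langle p,w_k\rangle-t_ka=O_*(1/N).$$
It follows that $\mathcal F_{k+1}-\mathcal F_k=-2\gamma\langle p,w_k\rangle Y_k^p+O_*(N^{-2})$. With (A.1), this gives
$$\mathcal F_r\ge\mathcal F_\ell-2\gamma\sum_{k=\ell}^{r-1}\bar w_k(Y_k^p)_+-O_*(\epsilon).$$
By (A.2), at most $1+2Y_\ell^p/(ta)$ indices have $Y_k^p>0$, and $Y_k^p\le2Y_\ell^p$ for each of them. Since $\langle p,V_k\rangle\le Y_k^p\le6$, we also have $\bar w_k\le C/t+d_k$. The sum is therefore at most
$$C\frac{(Y_\ell^p)^2}{t^2a}+O_*(\epsilon)\le C\frac{\xi_\ell}{\nu^2}(Y_\ell^p)^2+O_*(\epsilon).$$
Finally, $\mathcal F_\ell=(Y_\ell^p)^2+\nu^2+O_*(\epsilon)$ by (4.5), and $\mathcal F_r=\nu'^2+O_*(\epsilon)$. ∎

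### A.2 Proof of Lemma 4.3

Let the drift start at $\ell$, and write $\xi_k:=\langle e,x_k\rangle$. The vectors $\Delta_\ell$, $\hat u_\ell$ and $U_j$ are orthogonal to $q_j$. Hence $\langle q_j,\Delta_k\rangle=0$ and $g_k=U_j$ throughout the drift.

For $k\ge\ell$ we have $\langle e,\hat u_k\rangle\ge1-\psi^2$. If $\xi_k<\xi_{k-1}$, it follows that $\langle e,w_k\rangle\ge-\psi^2(\xi_{k-1}-\xi_k)$. Suppose that $\xi_{\ell-1}>\dots>\xi_k>-\theta\rho$, which holds for $k=\ell$. Then (4.3) gives
$$\langle e,Y_{k+1}\rangle\le-\nu'+2\epsilon+2\gamma\psi^2\theta\rho,\qquad t_k(\xi_{k+1}-\xi_k)=\langle e,Y_{k+1}\rangle-2\xi_k\le-\nu'+1 .$$
By induction, these inequalities hold until the drift ends. They give the bounds on the duration, on $-\langle e,V_k\rangle$ and on $-\langle e,Y_r\rangle$.

By Lemma 4.2(ii), $\|V_\ell\|\le\nu'+1$. By (4.2), $\|\Delta_k\|\le\|\Delta_\ell\|+O_*(\epsilon/N)$. Hence $\|V_k\|\le2\nu'$, and $\sum_k\|\Delta_k\|$ lies between $c\theta\rho$ and $C\theta\rho$. For $k>\ell$ we have $\psi/2\le-\langle\bar e,\hat u_k\rangle\le\psi$. The first step and the terms $t_kg_k$ contribute only $O_*(\epsilon)$ to the change in $\langle\bar e,J_k\rangle$. The last claim now follows from (4.3). ∎

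## Appendix B. Proof of Lemma 4.5

Put $\Sigma_k:=h_j(x_k)$ for $k_j\le k\le k_{j+1}$, and $b_j:=\Sigma_{k_j}$. We must show that $h_j(x_k)\le\Sigma_k$ for all $j$ and $k$.

*Step 1: values during and after a flight.* Let phase $j$ be a flight starting at $\ell$. During this flight,
$$\Sigma_k-b_j=M\langle q_j,x_k-x_\ell\rangle+a_j(\xi_k-\xi_\ell).$$
During braking, (4.4) and Lemma 4.1 give $\langle q_j,x_k-x_\ell\rangle\succeq\|x_k-x_\ell\|$, while $a_j+\delta=O_*(\epsilon^2M)$. After braking, (4.5) gives $\Sigma_k-b_j\ge a_j\xi_k\ge a_j\epsilon/2$. Consequently,
$$\Sigma_k\ge b_j+\delta\|x_k-x_{k_j}\|\quad(k_j\le k\le k_{j+1}),\qquad b_{j+1}-b_j\ge a_j\epsilon/2\ge4R_0\delta.\tag{B.1}$$
During a drift, $\Sigma_k$ changes by at most $2R_0\delta$, and every drift is preceded by a flight. Hence, for every flight $j$,
$$\Sigma_k\ge b_j\quad(k\ge k_j),\qquad\Sigma_k\ge b_j+2R_0\delta\quad(k\ge k_{j+1}).\tag{B.2}$$

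*Step 2: later points.* Let $j<m$ and $k\ge k_{j+1}$. By (4.8),
$$h_j(x_k)=b_{j+1}+a_j\langle p_j,x_k-x_{k_{j+1}}\rangle .$$
There are three cases.

(a) Phase $j+1$ is a straight flight. Then $q_{j+1}=-p_j$, so the inner product is nonpositive. By (B.2), $h_j(x_k)\le b_{j+1}\le\Sigma_k$.

(b) Phase $j+1$ is a return flight. Then $a_j=\delta$. By (B.1) and (B.2), $h_j(x_k)\le b_{j+1}+\delta\|x_k-x_{k_{j+1}}\|\le\Sigma_k$.

(c) Phase $j+1$ is a drift, so $p_j=e$. By Lemma 4.3, a step $\Delta_k$ of the drift lowers $h_j$ by at least $a_j\|\Delta_k\|/4$, and it lowers $\Sigma$ by at most $\delta\|\Delta_k\|$. This proves the claim during the drift.

After the drift, let $p,q$ be as in (4.6). Then $\langle q,x_k\rangle\ge0$ by (4.7) and (4.8). Also, $\langle p,x_k\rangle\ge\epsilon/2-O_*(\epsilon^2)\ge0$, where the error is the braking depth of the flight that follows the return flight. Since $e=-(\theta'p+q)/\sqrt{1+\theta'^2}$, we get $\langle e,x_k\rangle\le0$. Therefore
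$$h_j(x_k)\le b_{j+1}-a_j\epsilon/2\le b_{j+2}\le\Sigma_k .$$

*Step 3: the approach to a new phase.* Let $j\ge2$ and $\ell=k_j$. Put $v:=e$ if phase $j-1$ is a drift, and $v:=p_{j-1}$ otherwise. We claim that, for $1\le k<\ell$,
$$\langle v,x_k-x_\ell\rangle\succeq\frac{\ell-k}{N},\qquad|\Sigma_k-b_j|=O_*\Big(\frac{\ell-k}{N^3}\Big).\tag{B.3}$$

Phase $j-1$ has $\succeq N$ steps. For a drift, this holds because it covers a distance of at least $\theta\rho$ with steps of length $O_*(1/N)$. Moreover, $-\langle v,\Delta_\ell\rangle\succeq1/N$. Outside braking and for $k\ge\kappa/2$, the vector $\Delta_k$ changes by $O_*(N^{-2})$ per step. Hence there is an integer $i_1\succeq N$ such that the last $i_1$ steps of phase $j-1$ contain no braking and each lowers $\langle v,x_k\rangle$ by an amount $\succeq1/N$. Each of these steps changes $\Sigma$ by $O_*(N^{-3})$. This proves (B.3) for $\ell-k\le i_1$.

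For smaller $k$, it suffices to show that $|\Sigma_k-b_j|=O_*(N^{-2})$ and $\langle v,x_k-x_\ell\rangle\succeq1$. The first estimate holds because $\Sigma$ varies by $O_*(N^{-2})$ in each of the $m=O_*(1)$ phases.

If phase $j-1$ is the launch or a drift, the second estimate holds because $\langle v,x_k\rangle$ is nonincreasing for $1\le k\le\ell$. If it is a flight, then $\langle v,x_k\rangle\ge\rho/2$ up to its start. This is clear for a fresh vector or a reservoir. For a return flight, it follows from $\langle e',x_k\rangle=\rho$ and $\langle e,x_k\rangle\le\rho$. Within the flight and for $k\le\ell-i_1$, Lemma 4.2(iii) gives
$$\langle v,x_k\rangle\ge\min\{\rho/2,\ \langle v,x_{\ell-i_1}\rangle\}.$$
Since $\langle v,x_\ell\rangle\le\epsilon$, this proves (B.3).

*Step 4: earlier points.* Let $k<\ell=k_j$. By Lemma 4.1, $\|x_k-x_\ell\|=O_*((\ell-k)/N)$.

Suppose first that phase $j$ is a flight. Then $\langle q_j,x_k-x_\ell\rangle\le-\frac12\langle v,x_k-x_\ell\rangle$. For a return flight, this uses that the $e'$-coordinate is constant up to index $\ell$. By (B.3),
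$$b_j-h_j(x_k)\succeq\epsilon^{-2}(\ell-k)N^{-3},$$
so $b_j-h_j(x_k)$ exceeds $|\Sigma_k-b_j|$. Thus $h_j(x_k)\le\Sigma_k$.

Suppose now that phase $j$ is a drift. Then $q_j=q_{j-1}$ and $\delta=O_*(\epsilon^2a_{j-1})$. By (B.3),
$$h_{j-1}(x_k)-h_j(x_k)=\langle a_{j-1}v-\delta p_j,\ x_k-x_\ell\rangle\ge0 .$$
Phase $j-1$ is a flight, so $h_{j-1}(x_k)\le\Sigma_k$, either by the previous case or by the definition of $\Sigma_k$. This completes the proof. ∎
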